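# On the Sample Size at Which the Nearest Neighbor Risk Reaches Its Limit in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large the sample size $m$ must be before the risk $R_m$ of the nearest neighbor classifier in $\mathbb R^d$ is close to its limit $R_\infty$ for every 1-Lipschitz posterior probability. The usual bound needs about $d^{d/2}$ points. For log-concave features with identity covariance, $d\ge8$ and any support, we prove
$$|R_m-R_\infty|\le C\sqrt{\log d}\,\big(\sqrt d\,m^{-3/(2d)}+m^{-1/d}\big).$$
At fixed accuracy, the worst-case sample size in this class is $d^{d/3+o(d)}$. For i.i.d. exponential, uniform or finite-variance Pareto features and large $d$, the worst-case gap has exact order $\min\{1,\sqrt d\,m^{-3/(2d)}\}$ in the range $C^d\le m\le (d/(C\log d))^d$. The sample size is $d^{d/4+o(d)}$ for standard normal features, and $d^{d/2+o(d)}$ for certain normal features with unequal variances.

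**Keywords:** Nearest neighbor classification, finite-sample risk, curse of dimensionality, log-concave distribution, entropy, Pareto distribution, exponential distribution.

## 1 Introduction

The nearest neighbor rule goes back to Fix and Hodges [1]. Cover and Hart [2] proved that its limiting risk satisfies $R_\infty\le2R^*(1-R^*)$, where $R^*$ is the Bayes risk. For smooth problems, Cover [3] obtained $R_m-R_\infty=O(m^{-2})$ on the line, and Fukunaga and Hummels [4] found a leading correction of order $m^{-2/d}$. Psaltis, Snapp and Venkatesh [5] and Snapp and Venkatesh [6] derived full expansions. Rizk [7] studied the supports $(\beta,\infty)$, with Pareto and exponential examples, in order to justify using a finite sample in place of an infinite one. Related bias bounds are due to Viel, Truquet and Yamane [8], Azadkia, Chen and Han [9], and Viel [10].

These works keep the dimension fixed, so they do not say at which sample size the limit becomes a good approximation when there are many features. The standard bounds that display the dimension multiply the Lipschitz constant $L$ of the posterior by the distance to the nearest neighbor, as in Kulkarni and Posner [11]. On the unit cube this gives $R_m\le 2R^*+4L\sqrt d\,m^{-1/(d+1)}$ [12, Theorem 19.3], which needs about $d^{d/2}$ points when $L=1$.

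We show that the correct size is $d^{d/3+o(d)}$, both for i.i.d. features with the distributions of [7] (assuming finite variance) and for the worst log-concave distribution with identity covariance. Below this size, the nearest neighbor can lie in a set of negligible probability that is far from nearly all test points. This is a quantitative form of the hubness observed in [13].

Several tools are adapted from elsewhere. Lemma 3.1.2 uses the Fourier method for distance-avoiding sets [14]. Lemma 3.2.2 follows Ball and Nguyen [15] in setting a Poincaré inequality against the entropy bound of Cover and Zhang [16]. Lemma 3.3.1 is a uniform version of the "favorite type" principle of lossy source coding [18], [19].

## 2 The finite sample risk

Let $(X,\theta),(X_1,\theta_1),\dots,(X_m,\theta_m)$ be i.i.d. in $\mathbb R^d\times\{1,2\}$. The feature vector has law $\mu$ and density $f=p_1f_1+p_2f_2$, and $\eta(x)=P(\theta=1\mid X=x)$ is the posterior. Let $X'$ be the training point nearest to $X$ in Euclidean distance, and put $\rho=|X'-X|$. The pair $(X,X')$ has density
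$$m f(x)f(y)\big[1-\mu(B(x,|x-y|))\big]^{m-1}\le m f(x)f(y).\tag{1}$$
Since $R_m=E[\eta(X)+\eta(X')-2\eta(X)\eta(X')]$ and $R_\infty=2E[\eta(X)(1-\eta(X))]$,
$$R_m-R_\infty=E\big[(1-2\eta(X))(\eta(X')-\eta(X))\big].\tag{2}$$

Let $\Delta_m(f,L)$ be the supremum of $|R_m-R_\infty|$ over $L$-Lipschitz posteriors. Let $\mathcal E_m(f)$ be the supremum of $E|g(X')-g(X)|$ over 1-Lipschitz functions $g:\mathbb R^d\to\mathbb R$. A Lipschitz function on the support extends to $\mathbb R^d$ with the same constant, so (2) gives
$$\Delta_m(f,L)\le L\,\mathcal E_m(f)\le L\,E\rho.\tag{3}$$
Each bound on $\mathcal E_m$ is therefore a finite-sample Cover–Hart inequality, $R_m\le2R^*(1-R^*)+L\mathcal E_m$. For $0<\delta<1$, define the *required sample size*
$$m^*(f,\delta)=\min\{n:\ \Delta_m(f,1)\le\delta\text{ for all }m\ge n\}.$$

Throughout, $d\ge8$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The vector $N$ is standard normal and independent of everything else, $\phi_\sigma$ is the density of $\sigma N$, and $\omega_d$ is the volume of the unit ball. We measure the regularity of $f$ by
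$$Q(\sigma)=Q_f(\sigma)=\int_{\mathbb R^d}(f^2*\phi_\sigma)^{1/2}\,dx\in[1,\infty].$$
By Jensen's inequality and the semigroup property of $\phi_\sigma$, $Q$ is nondecreasing. It is multiplicative over independent coordinates. By Minkowski's inequality it is convex in $f$, so an upper bound for the components of a mixture also holds for the mixture.

We first bound $\mathcal E_m$ in terms of $Q$ for an arbitrary density (Theorem 3.1.3). We then estimate $Q$ for log-concave densities, which gives the main upper bound (Theorem 3.2.3). Finally we prove the lower bound (Theorem 3.3.2) and evaluate $m^*$ (Corollary 3.3.3).

## 3 Methods

### 3.1 Arbitrary densities

The idea is to compare $(X',X)$ with $(X,X+\sigma N)$. We begin with the second pair.

**Lemma 3.1.1** For every 1-Lipschitz $g$ and all $\sigma,u>0$,
$$P\big(|g(X+\sigma N)-g(X)|>u\big)\le\sqrt2\,Q(\sigma/2)\,e^{-u^2/(4\sigma^2)}.$$

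**Proof:** Put $F_z(w)=g(z+\sigma w/2)-g(z-\sigma w/2)$. Taking the midpoint $z$ as variable of integration, the probability equals
$$\int E\big[f(z-\sigma N/2)\,\mathbf 1\{|F_z(N)|>u\}\big]\,dz.$$
The function $F_z$ is odd and $\sigma$-Lipschitz. Gaussian concentration therefore gives $P(|F_z(N)|>u)\le2e^{-u^2/(2\sigma^2)}$. Apply the Cauchy–Schwarz inequality to the expectation. ∎

**Lemma 3.1.2** For $r,\gamma>0$, the set $D=\{x:\mu(B(x,r))\le\gamma\,\omega_dr^df(x)\}$ satisfies
$$\mu(D)^3\le\big(\gamma+Ce^{-d/11}\big)\,Q(2r/\sqrt d)^2.$$

**Proof:** Let $b$ be the uniform density on $B(0,r)$, and put $\nu=d/2$ and $\sigma=2r/\sqrt d$. With $u=r|\xi|$, the characteristic function of $b$ is
$$\hat b(\xi)=\Gamma(\nu+1)(2/u)^\nu J_\nu(u)=\prod_k(1-u^2/j_k^2).$$
Here $|J_\nu|\le1$, and the positive zeros $j_k$ of $J_\nu$ satisfy $j_k>\nu$ and $\sum j_k^{-2}=1/(4\nu+4)$; see [20].

If $u\le0.9\nu$, the inequality $1-y\ge e^{-3y}$ on $[0,0.81]$ gives $\hat b\ge e^{-4u^2/d}=\hat\phi_\sigma^2$. If $u>0.9\nu$, Stirling's formula gives
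$$|\hat b|\le C\sqrt\nu\,\big(2/(0.9e)\big)^\nu\le Ce^{-d/11},$$
while $\hat\phi_\sigma^2\le e^{-0.81d}$. Thus $\hat\phi_\sigma^2\le\hat b+Ce^{-d/11}$ everywhere.

Let $\varphi=\sqrt f\,\mathbf 1_D$. From $2\sqrt{f(x)f(y)}\le f(x)+f(y)$ and the symmetry of $b$,
$$\int\varphi\,(b*\varphi)\le\int_Db*f\le\gamma.$$
Since $\|\varphi\|_2\le1$, Plancherel's theorem yields $\|\phi_\sigma*\varphi\|_2^2\le\gamma+Ce^{-d/11}$. Two applications of Hölder's inequality finish the proof:
$$\mu(D)=\int\phi_\sigma*\varphi^2\le\int(\phi_\sigma*\varphi)^{2/3}(\phi_\sigma*\varphi^4)^{1/3}\le\|\phi_\sigma*\varphi\|_2^{2/3}\,Q(\sigma)^{2/3}.\qquad∎$$

**Theorem 3.1.3** Let $t=\rho/\sqrt d$. For every density $f$ and every $m\ge1$,
$$\mathcal E_m(f)\le12\,E\Big[t\sqrt{\log\big(d\,Q(2t)\big)}\Big]+Cd^{-1/2}\big(Et^{3/2}\big)^{2/3}.$$

**Proof:** Fix a 1-Lipschitz $g$. For $r>0$ put $\sigma=r/\sqrt d$ and $\lambda=\log(dQ(2\sigma))\ge\log d$. We claim that the event
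$$\mathcal B_r=\big\{r<\rho\le(1+1/d)r,\ \ |g(X')-g(X)|>12\sigma\sqrt\lambda\big\}$$
has probability at most $Cd^{-5}$. It is empty if $\lambda\ge d/36$, so assume $\lambda<d/36$.

First, consider the part of $\mathcal B_r$ on which $m\omega_dr^df(X)>e^{20\lambda}$. Take $\gamma=e^{-18\lambda}$ in Lemma 3.1.2. Then
$$\mu(D)^3\le e^{-16\lambda}+Ce^{-d/11+d/18}\le Cd^{-15}.$$
If $X\notin D$, then $m\mu(B(X,r))>e^{2\lambda}\ge d^2$, so $P(\rho>r\mid X)\le e^{-d^2}$. This part has probability at most $Cd^{-5}$.

Second, consider the remaining part. For $|x-y|\le(1+1/d)r$, Stirling's formula gives
$$\phi_\sigma(x-y)\ge e^{-2}r^{-d}\Big(\frac d{2\pi e}\Big)^{d/2}\ge\frac{c}{\sqrt d\,\omega_dr^d}.$$
By (1), the density of $(X,X')$ on this part is at most
$$\frac{e^{20\lambda}f(y)}{\omega_dr^d}\le C\sqrt d\,e^{20\lambda}f(y)\phi_\sigma(x-y).$$
Lemma 3.1.1 bounds its probability by $Ce^{21\lambda-36\lambda}\le Cd^{-15}$. This proves the claim.

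Third, let $r_0=(E\rho^{3/2})^{2/3}$, which we may assume finite. Cover $(r_0/d,r_0d^2]$ by at most $Cd^2$ intervals $(r,(1+1/d)r]$. Let $\mathcal B$ be the union of the corresponding events $\mathcal B_r$ and of $\{\rho>r_0d^2\}$. Then $P(\mathcal B)\le Cd^{-3}$, and Hölder's inequality gives $E[\rho\mathbf 1_{\mathcal B}]\le Cr_0/d$. Outside $\mathcal B$, the monotonicity of $Q$ gives
$$|g(X')-g(X)|\le r_0/d+12t\sqrt{\log(dQ(2t))}.$$
Taking expectations completes the proof. ∎

The moments of $t$ follow from the usual covering argument.

**Lemma 3.1.4** Let $\varepsilon=v\,m^{-1/d}$. If $E|X-EX|^2\le v^2d$, then $Et^{3/2}\le C\varepsilon^{3/2}$. If $E|X-EX|^4\le v^4d^2$, then $Et^2\le C\varepsilon^2$.

**Proof:** Let $q=2$ or $4$, respectively, and put $a=qd/(d+q)$. Given $u>0$, let $r=u\varepsilon\sqrt d$ and $R=u^{a/q}v\sqrt d/6$. The complement of $B(EX,R)$ has probability at most $6^qu^{-a}$.

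If $r\ge2R$, then $\rho>r$ forces $X$ or $X_1$ into this complement. Otherwise, partition the ball into at most $(1+4R/r)^d\le(6R/r)^d=mu^{-a}$ cells of diameter at most $r$. Since $p(1-p)^m\le1/m$, the probability that $X$ lies in a cell with no training point is at most $u^{-a}$.

Thus $P(t>u\varepsilon)\le Cu^{-a}$. Now integrate, using $a\ge8/5$ when $q=2$ and $a\ge8/3$ when $q=4$. ∎

**Corollary 3.1.5** Suppose that $E|X-EX|^2\le v^2d$ and that $Q(\sigma)\le e^{Ad\sigma}$ for all $\sigma>0$. Then, for all $m\ge1$,
$$\mathcal E_m(f)\le C\Big(\sqrt{Av^3d}\;m^{-3/(2d)}+v\sqrt{\log d}\;m^{-1/d}\Big).\tag{4}$$
The condition on $Q$ holds with $A=3V$ for every mixture of product densities whose factors have total variation at most $V$ on $\mathbb R$.

**Proof:** Theorem 3.1.3 and Lemma 3.1.4 give (4). For a one-dimensional density $f_0$ with derivative measure $Df_0$, Minkowski's inequality gives, for almost every $x$,
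$$\big(Ef_0(x+\sigma N)^2\big)^{1/2}\le f_0(x)+\int P\big(\sigma N\ge|y-x|\big)^{1/2}\,|Df_0|(dy).$$
Integrating in $x$ and using $P(N\ge u)\le\frac12e^{-u^2/2}$, we get $Q_{f_0}(\sigma)\le1+3V\sigma$. Multiplicativity and convexity of $Q$ give the last assertion. ∎

### 3.2 Log-concave densities

Write $h$ for differential entropy, $J$ for the trace of the Fisher information, and $\|\cdot\|$ for the Hilbert–Schmidt norm. The variance of a random vector or matrix is the sum of the variances of its entries. The Poincaré constant of $X$ is the least $\kappa$ such that $\operatorname{Var}\varphi(X)\le\kappa E|\nabla\varphi(X)|^2$ for all smooth $\varphi$.

We use four known results.

(a) The Prékopa–Leindler inequality (see [21]): if nonnegative measurable functions satisfy $F((y+z)/2)^2\ge F_1(y)F_2(z)$ for all $y,z$, then $(\int F)^2\ge\int F_1\int F_2$. In particular, convolution preserves log-concavity.

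(b) The Brascamp–Lieb inequality [21]: a density proportional to $p(w)e^{-|w|^2/2}$, with $p$ log-concave, has Poincaré constant at most 1.

(c) The heat flow identities (see [22]): if $Y$ is log-concave, $Y_s=Y+\sqrt sN$ has density $p_s$, and $H=-\nabla^2\log p_s$, then for $s>0$
$$\frac{d}{ds}h(Y_s)=\tfrac12J(Y_s),\qquad J(Y_s)=E\operatorname{tr}H(Y_s)\le\frac ds,\qquad\frac d{ds}J(Y_s)=-E\|H(Y_s)\|^2.$$

(d) Klartag's theorem [17]: a log-concave vector in $\mathbb R^d$ with covariance at most $bI$ has Poincaré constant at most $Cb\log d$.

Put $\Psi(\sigma)=h(X+\sigma N)-h(X)$. The next lemma reduces $Q$ to this entropy increment.

**Lemma 3.2.1** If $f$ is log-concave, then $\log Q(\sigma)\le4\Psi(2\sigma)$.

**Proof:** Take $f$ upper semicontinuous, and let
$$M(y)=\max_xf(x)e^{-|x-y|^2/(4\sigma^2)},$$
with the maximum attained at $x_y$. Strong concavity of the logarithm gives
$$f(x)^2e^{-|x-y|^2/(2\sigma^2)}\le M(y)^2e^{-|x-x_y|^2/(2\sigma^2)}.$$
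Hence $f^2*\phi_\sigma\le M^2$, and $Q(\sigma)\le\int M$.

Put $a=\sqrt8\,\sigma$ and $F=f^{1/4}*\phi_a$. A shift of the Gaussian variable and the Cauchy–Schwarz inequality give, for all $z,w$,
$$F(z)^2\le e^{|w|^2/a^2}\,Ef^{1/2}(z+w+aN).$$
By log-concavity, for all $x,y,z$,
$$(f*\phi_{a/2})\Big(\frac{y+z}2\Big)\ge f(x)^{1/2}\,Ef^{1/2}(z+y-x+aN)\ge f(x)^{1/2}e^{-|x-y|^2/(8\sigma^2)}F(z)^2.$$
Maximizing over $x$ and applying (a), we obtain $\int M\int F^4\le1$.

It remains to bound $\|F\|_4$ from below. Let $Y=X+2\sigma N$ have density $p$, and let $X''$ be a conditionally independent copy of $X$ given $Y$. Since $\phi_a=\phi_{2\sigma}*\phi_{2\sigma}$, the inequalities of Hölder and Jensen give
$$\|F\|_4\ge\int f^{3/4}F=E\big[f(X)^{-1/4}f(X'')^{-3/4}p(Y)\big]\ge e^{h(X)-h(Y)}.$$
Therefore $\int M\le e^{4\Psi(2\sigma)}$. ∎

**Lemma 3.2.2** If $X$ is log-concave, with covariance at least $I$ and Poincaré constant $\kappa$, then $\Psi(\sigma)\le61\,\kappa\,d\,\sigma$ for all $\sigma>0$.

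**Proof:** Note that $\kappa\ge1$. Let $Z$ be an independent copy of $X$, let $\tau>0$, and put
$$X_s=X+\sqrt sN,\qquad Y_s=X_s+\tau Z,\qquad J_0(s)=J(X_s),\qquad J_1(s)=J(Y_s).$$
Let $\xi_0$ and $\xi_1$ be the negative gradients of the log-densities of $X_s$ and $Y_s$, and let $H=\nabla\xi_1$. Differentiating the convolution gives $\xi_1(Y_s)=E[\xi_0(X_s)\mid Y_s]$. Therefore
$$J_0(s)-J_1(s)=E|\xi_0(X_s)-\xi_1(Y_s)|^2\ge E\operatorname{Var}\big(\xi_1(Y_s)\mid X_s\big).\tag{5}$$

First, we bound the integral of the left side. Gibbs' inequality and concavity of $\log f$ give
$$h(X+\tau Z)\le d\log(1+\tau)-E\log f\Big(\frac{X+\tau Z}{1+\tau}\Big)\le d\tau+h(X).$$
The difference $h(Y_s)-h(X_s)$ is the mutual information of $Z$ and $Y_s$. By data processing it lies in $[0,d\tau]$, so (c) yields
$$\int_0^\infty(J_0-J_1)\,ds\le2d\tau.\tag{6}$$

Second, we prove the pointwise inequality
$$\|\nabla H\|^2\le4s^{-2}\operatorname{tr}H.\tag{7}$$
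Fix $y$, and let $p$ be the density of $X+\tau Z$. Take a vector with density proportional to $p(y+\sqrt s\,w)e^{-|w|^2/2}$, and let $W$ be this vector minus its mean. Direct differentiation gives
$$H(y)=s^{-1}(I-\operatorname{Cov}W),\qquad\partial_iH(y)=-s^{-3/2}E[W_i\,WW^{\mathsf T}].$$
By (b), the symmetric form
$$\mathcal D(\varphi,\psi)=E\langle\nabla\varphi(W),\nabla\psi(W)\rangle-\operatorname{Cov}(\varphi(W),\psi(W))$$
is positive semidefinite, and $\operatorname{Cov}W\le I$. Take $\varphi(w)=w_i$ and $\psi(w)=\langle Bw,w\rangle$, where $B$ is symmetric and $\|B\|=1$. Then
$$\mathcal D(\varphi,\varphi)=sH_{ii},\qquad\mathcal D(\psi,\psi)\le4,\qquad\mathcal D(\varphi,\psi)=s^{3/2}\operatorname{tr}(B\,\partial_iH).$$
The Cauchy–Schwarz inequality for $\mathcal D$ gives $s^3\|\partial_iH\|^2\le4sH_{ii}$. Summing over $i$ proves (7).

Third, we bound the right side of (5) from below. Fix $x$, and put $\bar H=EH(x+\tau Z)$ and $T=E\|\nabla H(x+\tau Z)\|^2$. The Poincaré inequality, used twice, gives
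$$\operatorname{Var}H(x+\tau Z)\le\kappa\tau^2T,\qquad\operatorname{Var}\big(\xi_1(x+\tau Z)-\tau\bar HZ\big)\le\kappa^2\tau^4T.$$
Since $\operatorname{Var}(\bar HZ)\ge\|\bar H\|^2$, it follows that
$$\tau^2E\|H(x+\tau Z)\|^2\le2\operatorname{Var}\xi_1(x+\tau Z)+3\kappa^2\tau^4T.$$
Average over $x=X_s$ and use (5), (7) and (c):
$$-\tau^2J_1'(s)\le2\big(J_0(s)-J_1(s)\big)+12\kappa^2\tau^4s^{-2}J_1(s).$$

Finally, integrate over $[a,\infty)$. As $J_1$ decreases to zero, (6) gives
$$\tau^2J_1(a)\le4d\tau+12\kappa^2\tau^4J_1(a)/a.$$
The choice $\tau=\sqrt a/(5\kappa)$ yields $J_1(a)\le8d/\tau$. Using (6) once more,
$$h(X_{4a})-h(X_a)=\tfrac12\int_a^{4a}J_0\,ds\le d\tau+12ad/\tau\le61\,\kappa\,d\sqrt a.$$
Sum this over $a=4^{-j}\sigma^2$, $j\ge1$. The result follows because $\limsup_{s\to0}h(X_s)\le h(X)$, by convergence of second moments and lower semicontinuity of relative entropy with respect to the normal law. ∎

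**Theorem 3.2.3** Let $f$ be a mixture of log-concave densities whose covariances lie between $I$ and $bI$, and suppose that $E|X-EX|^2\le bd$. Then, for all $d\ge8$ and $m\ge1$,
$$\Delta_m(f,L)\le L\,\mathcal E_m(f)\le C_b\,L\sqrt{\log d}\,\Big(\sqrt d\;m^{-3/(2d)}+m^{-1/d}\Big),$$
where $C_b$ depends only on $b$.

The hypothesis covers a log-concave feature density $f$, and also log-concave class densities $f_1,f_2$ with any priors.

**Proof:** By Lemmas 3.2.1 and 3.2.2, a component with Poincaré constant $\kappa$ satisfies $Q(\sigma)\le e^{488\kappa d\sigma}$. By (d) and convexity of $Q$, Corollary 3.1.5 applies with $A=Cb\log d$ and $v=\sqrt b$. ∎

### 3.3 Lower bounds

Let the coordinates of $X$ be independent, with densities $g_1,\dots,g_d$. For $\sigma>0$ put $G_k=g_k*\phi_\sigma$ and
$$\Xi(x,y)=\sum_{k=1}^d\log\frac{\phi_\sigma(y_k-x_k)}{G_k(x_k)}.$$
Let $(U,V)$ have the probability density $f(x)f(y)e^{\Xi(x,y)}$. The pairs $(U_k,V_k)$ are independent, and $U$ has law $\mu$. Write $W_k=(V_k-U_k)/\sigma$.

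**Lemma 3.3.1** Suppose that $|\log m-E\Xi(U,V)|\le1$ and that, for all $k$,
$$EW_k^6\le B,\qquad\operatorname{Var}(W_k^2\mid U_k)\ge1/B,\qquad\operatorname{Var}\log G_k(U_k)\le B.\tag{8}$$
Then, for every Borel set $\mathcal A$,
$$P\big((X,X')\in\mathcal A\big)\le d^4P\big((U,V)\in\mathcal A\big)+\zeta_d,$$
where $\zeta_d$ depends only on $d$ and $B$ and tends to zero as $d\to\infty$.

**Proof:** Given $U=x$, the variable $\Xi(U,V)$ is a constant minus the sum of the independent variables $W_k^2/2$. Let $a(x)$ and $s(x)^2$ be its conditional mean and variance. Let $l(x)$ be the sum of the conditional third absolute central moments of the summands.

By (8), $s(x)^2\ge d/(4B)$, and each of $\operatorname{Var}a(U)$, $Es(U)^2$ and $El(U)$ is at most $C_Bd$. Fix $K\ge1$. Outside a set of $\mu$-measure $C_B/K$,
$$|a(x)-\log m|\le K\sqrt d,\qquad s(x)^2\le Kd,\qquad l(x)\le Kd.$$
For such $x$ and large $d$, the Berry–Esseen theorem gives
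$$P\big(md^{-4}\le e^{\Xi(U,V)}\le md^{-2}\mid U=x\big)\ge\frac{c_{B,K}\log d-C_{B,K}}{\sqrt d}\ge d^{-1/2}.$$
The conditional law of $V$ is $e^{\Xi(x,y)}\mu(dy)$. Hence $m\,\mu\{y:e^{\Xi(x,y)}\ge md^{-4}\}\ge d^{3/2}$.

The nearest neighbor of $x$ maximizes $\Xi(x,\cdot)$ over the sample. Therefore, for large $d$,
$$P\big(e^{\Xi(X,X')}<md^{-4}\big)\le C_B/K+e^{-d^{3/2}}.$$
As $K$ is arbitrary, this probability tends to zero uniformly. On the complementary event, (1) is at most $d^4f(x)f(y)e^{\Xi(x,y)}$. ∎

**Theorem 3.3.2** Let $f_0$ be a density with finite variance, supported on an interval with finite left endpoint $\beta$. Suppose that $\log f_0$ is Lipschitz on this interval, and let $f=f_0^{\otimes d}$. There are $c,C$, depending only on $f_0$, such that for $d\ge C$, $L\ge1$ and
$$C^d\le m\le\Big(\frac d{C\log d}\Big)^d\tag{9}$$
we have
$$c\min\big\{1,L\sqrt d\,m^{-3/(2d)}\big\}\le\Delta_m(f,L)\le C\min\big\{1,L\sqrt d\,m^{-3/(2d)}\big\}.\tag{10}$$
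More precisely, there is an $L$-Lipschitz posterior for which
$$R_\infty\le d^{-5},\qquad R_m\ge(1-o(1))\min\big\{1,cL\sqrt d\,m^{-3/(2d)}\big\},\tag{11}$$
where $o(1)\to0$ as $d\to\infty$, uniformly in $m$ and $L$.

**Proof:** Constants in this proof depend on $f_0$. Since $|f_0'|\le Cf_0$ on its support, $f_0$ has bounded variation. In the range (9), the first term of (4) dominates the second up to a constant. This gives the upper bound in (10). The lower bound follows from (11), because $\sqrt d\,m^{-3/(2d)}\ge1/d$. We now prove (11).

First, we verify (8) for small $\sigma$. Let $x$ be in the support. The ratio $f_0(x+\sigma w)/f_0(x)$ is at most $e^{|w|}$, and it is at least $1/e$ throughout $[0,1]$ or throughout $[-1,0]$. Thus $G=f_0*\phi_\sigma$ satisfies $c\le G(x)/f_0(x)\le C$, and the conditional density of $W_k$ is at most $C\phi_1(w)e^{|w|}$.

This bounds the moments of $W_k$. It also bounds $\operatorname{Var}(W_k^2\mid U_k)$ from below, since $P(|W_k^2-z|\le u\mid U_k)\le C\sqrt u$ for every $z$. The last condition in (8) follows from $|\log f_0(x)|\le C(1+|x|)$ and the finite variance.

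The same estimates show that $d^{-1}E\Xi(U,V)$ is continuous in $\sigma$ and equals $\log(1/\sigma)+O(1)$. By (9), we may choose $\sigma$ with
$$E\Xi(U,V)=\log m,\qquad c\,m^{-1/d}\le\sigma\le C\,m^{-1/d}.$$

Second, we show that $V$ has too few coordinates near $\beta$. Let $\Phi$ be the standard normal distribution function. At the point $\beta+\sigma v$, the density of $V_k$ divided by $f_0$ equals
$$\int_0^\infty\frac{f_0(\beta+\sigma u)}{G(\beta+\sigma u)}\,\phi_1(u-v)\,du.$$
By dominated convergence, as $(\sigma,v)\to(0,0)$ this tends to
$$\int_0^\infty\frac{\phi_1(u)}{\Phi(u)}\,du=\log2<0.7.$$
Hence there is a fixed $a>0$ such that, for small $\sigma$, the number $p=P(U_k\le\beta+a\sigma)$ satisfies
$$p\ge c\sigma,\qquad P(V_k\le\beta+a\sigma)\le0.7p,\qquad P(U_k\le\beta+0.9a\sigma)\ge0.89p.$$

Third, define
$$T=\{x:\#\{k:x_k\le\beta+0.9a\sigma\}\ge0.85pd\},\qquad T'=\{y:\#\{k:y_k\le\beta+a\sigma\}\le0.75pd\}.$$
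By the binomial Chernoff bound, $P(U\notin T)$ and $P(V\notin T')$ are at most $e^{-cpd}$. This is at most $d^{-5}$ if the constant in (9) is large enough. Lemma 3.3.1 then gives
$$P(X\in T,\ X'\in T')=1-o(1).\tag{12}$$
A point of $T$ and a point of $T'$ differ by at least $0.1a\sigma$ in at least $0.1pd$ coordinates. Their distance is therefore at least $c\sqrt d\,m^{-3/(2d)}$.

Take $\eta(x)=\min\{1,L\operatorname{dist}(x,T)\}$. Then $R_\infty\le\mu(T^c)\le d^{-5}$ and $R_m\ge E[(1-\eta(X))\eta(X')]$. Together with (12), this proves (11). ∎

**Corollary 3.3.3** Fix $0<\delta<1$, and let $d$ be sufficiently large.

(i) For $f$ as in Theorem 3.3.2, with constants depending on $f_0$ and $\delta$,
$$(cd)^{d/3}\le m^*(f,\delta)\le(Cd)^{d/3}.$$

(ii) With the supremum over all log-concave densities with identity covariance, and constants depending on $\delta$,
$$(cd)^{d/3}\le\sup_fm^*(f,\delta)\le(Cd\log d)^{d/3}.$$

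**Proof:** The upper bounds follow from (4) and Theorem 3.2.3. At $m=\lceil(cd)^{d/3}\rceil$ with $c$ small, (11) gives $R_m\to1$ and $R_\infty\to0$. This proves the lower bound in (i). For (ii), apply it to independent standard exponential features. ∎

The results transfer to majority voting. Let $R_{m,k}$ be the risk of the $k$-nearest neighbor rule.

**Corollary 3.3.4** Let $m\ge2k$ and $n=\lfloor m/(2k)\rfloor$. For every density $f$ and every $L$-Lipschitz posterior,
$$R_{m,k}\le R^*+k^{-1/2}+16L\,\mathcal E_n(f).$$
Conversely, let $f$ be as in Theorem 3.3.2 and $n=\lceil(cd)^{d/3}\rceil$ with $c$ small. Then there are 1-Lipschitz posteriors with $R^*\to0$ and $R_{m,k}\to1$ as $d\to\infty$, uniformly in $k$.

**Proof:** Let $X^{(j)}$ be the $j$th nearest training point, and let $X'_n$ be the nearest point of a random subsample of size $n$. For $j\le k$, the subsample contains $X^{(j)}$ and no nearer point with probability at least $(n/m)(1-kn/m)\ge1/(8k)$. So, for every $F\ge0$,
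$$\frac1k\sum_{j\le k}EF(X,X^{(j)})\le8\,EF(X,X'_n).\tag{13}$$
The excess risk is at most twice the mean absolute error of the fraction of votes as an estimate of $\eta(X)$ [23, Theorem 2.2]. Given the features, this fraction has variance at most $1/(4k)$. Taking $F(x,y)=|\eta(y)-\eta(x)|$ in (13) proves the first assertion.

For the second, use the posterior of Theorem 3.3.2 at sample size $n$. It equals 0 on $T$ and 1 on $T'$. Apply (13) to the indicator of the complement of $T\times T'$. By (12), the expected fraction of correct votes tends to zero. ∎

## 4 Results and discussion

Theorem 3.3.2 describes a range of sample sizes that expansions in fixed dimension do not describe. For $L=1$, the worst-case gap is close to 1 from $m=C^d$ up to $m=(cd)^{d/3}$. It then decreases like $\sqrt d\,m^{-3/(2d)}$, more slowly than $m^{-2/d}$, at least until $m=(d/(C\log d))^d$. The exponent $3/2$ comes from the endpoint of the support: with $\varepsilon=m^{-1/d}$, about $d\varepsilon$ coordinates lie within $\varepsilon$ of it, and the rule displaces them by about $\varepsilon$ each.

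The posterior in (11) makes one class rare, but the order in (10) does not depend on this. Let $\psi$ be a function of the first coordinate with mean zero, positive variance, $|\psi|\le1/4$ and Lipschitz constant at most $1/2$. The posterior $\frac12-\psi\cdot(1-2\eta)$ is $L$-Lipschitz, and its priors are within $d^{-5}$ of $1/2$. By (2), its gap is at least
$$4E\big[\psi(X)^2\eta(X')\mathbf 1_T(X)\big]-E|\psi(X')-\psi(X)|-d^{-5}.$$
By symmetry of the coordinates, the middle term is at most $Et\le Cm^{-1/d}$. So (12) gives the lower bound in (10) again, after adjusting the constants.

The following examples are summarized in Table 1.

**Example 4.1 (Pareto distribution).** Let $f_0(x)=\alpha\beta^\alpha x^{-\alpha-1}$ on $[\beta,\infty)$, with $\alpha>2$. Then $\log f_0$ has Lipschitz constant $(\alpha+1)/\beta$, so (10) and Corollary 3.3.3(i) hold for $f_0^{\otimes d}$.

Now let each class have independent Pareto features with the common scale $\beta$, and with shape vectors $\alpha_1,\alpha_2\in[a,b]^d$, where $a>2$. The gradient of the log-likelihood ratio has length at most $|\alpha_1-\alpha_2|/\beta$, so we may take $L=|\alpha_1-\alpha_2|/(4\beta)$. Corollary 3.1.5 gives, for all priors and all $m$,
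$$|R_m-R_\infty|\le C_{a,b}\,|\alpha_1-\alpha_2|\,\big(\sqrt d\,m^{-3/(2d)}+\sqrt{\log d}\,m^{-1/d}\big).\tag{14}$$

**Example 4.2 (Exponential and uniform distributions).** Theorem 3.3.2 applies to every exponential or uniform density $f_0$. In particular, $m^*(f,\delta)=d^{d/3}e^{O(d)}$ for the uniform distribution on $[0,1]^d$.

For two classes with independent exponential features and rate vectors $\lambda_1,\lambda_2\in[a,b]^d$, where $a>0$, we may take $L=|\lambda_1-\lambda_2|/4$. Thus (14) holds with $|\lambda_1-\lambda_2|$ in place of $|\alpha_1-\alpha_2|$. For these parametric pairs, as for those of Example 4.1, we claim only the upper bound.

**Example 4.3 (Normal distribution).** Consider a centered normal coordinate with variance $\tau^2\ge\sigma^2$, and put $s=\sigma^2/\tau^2$. In Lemma 3.3.1,
$$V_k=\frac{U_k}{1+s}+\frac{\sigma}{\sqrt{1+s}}\,N_k.\tag{15}$$
Condition (8) holds with an absolute $B$, and the coordinate contributes $\log(\tau/\sigma)+O(1)$ to $E\Xi(U,V)$. In the two lower bounds below we take $m=\lceil e^{E\Xi(U,V)}\rceil$.

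(i) *Identity covariance.* Direct integration gives $Q(\sigma)=(1+2\sigma^2)^{d/4}$. Theorem 3.1.3 and Lemma 3.1.4 yield
$$\mathcal E_m(f)\le C\big(\sqrt d\,m^{-2/d}+\sqrt{\log d}\,m^{-1/d}\big).$$
For the converse, fix $K$ and take $\sigma^2=K/\sqrt d$, so that $m=d^{d/4}e^{O(d)}$. Outside an event of probability $d^{-5}$, each of $|U|^2-d$, $|N|^2-d$ and $\langle U,N\rangle$ is $O(\sqrt{d\log d})$. Then (15) gives
$$|V|^2-|U|^2=-(1+o(1))K\sqrt d,\qquad |V|-|U|=-K/2+o(1).$$
By Lemma 3.3.1, $|X'|-|X|\to-K/2$ in probability. Also $|X|-\sqrt d$ converges in law to a normal variable with variance $1/2$.

Take $\eta(x)=\min\{1,(\sqrt d-K/4-|x|)_+\}$. For $K$ large enough, $\liminf_{d\to\infty}(R_m-R_\infty)>\delta$. Hence $m^*(f,\delta)=d^{d/4}e^{O(d)}$.

(ii) *Unequal variances.* Let $n=\lceil d/\log d\rceil$ and $\sigma^2=400/n$. Give the first $n$ coordinates variance $\sigma^2$ and the others variance 1. Then
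$$\log m=(d-n)\log(1/\sigma)+O(d)=\big(\tfrac12-o(1)\big)d\log d.$$
By (15), the first $n$ coordinates of $V$ have variance $3\sigma^2/4$. Outside an event of probability $Ce^{-cn}$, this block has length at least 19 for $U$ and at most 18 for $V$.

Let $\eta$ fall linearly from 1 to 0 as the length of the block goes from 18 to 19. Lemma 3.3.1 gives $R_m\to1$, while $R_\infty\to0$. Together with (3) and Lemma 3.1.4, this shows that $m^*(f,\delta)=d^{d/2+o(d)}$. The lower bound on the covariance in Theorem 3.2.3 therefore cannot be dropped.

## 5 Conclusions

We determined the exponent of the sample size at which the nearest neighbor risk comes within a fixed distance of its limit, uniformly over 1-Lipschitz posteriors. For log-concave features with identity covariance the worst case is $d^{d/3+o(d)}$, and independent exponential features attain it. For i.i.d. exponential, uniform and finite-variance Pareto features, we also found the exact order of the worst-case gap in the range (9).

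The lower bounds use posteriors that depend on $d$ and $m$. We do not claim that (4) is sharp beyond the range (9). The factor $\log d$ in Corollary 3.3.3(ii) comes only from the estimate (d), and any better bound on the Poincaré constant replaces it directly.

## References

[1] E. Fix and J. L. Hodges, Discriminatory analysis. Nonparametric discrimination: consistency properties, Report 4, USAF School of Aviation Medicine (1951).

[2] T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory, 13, 21–27 (1967).

[3] T. M. Cover, Rates of convergence for nearest neighbor procedures, Proc. Hawaii Int. Conf. System Sciences, 413–415 (1968).

[4] K. Fukunaga and D. M. Hummels, Bias of nearest neighbor error estimates, IEEE Trans. Pattern Anal. Mach. Intell., 9, 103–112 (1987).

[5] D. Psaltis, R. R. Snapp and S. S. Venkatesh, On the finite sample performance of the nearest neighbor classifier, IEEE Trans. Inform. Theory, 40, 820–837 (1994).

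[6] R. R. Snapp and S. S. Venkatesh, Asymptotic expansions of the k nearest neighbor risk, Ann. Statist., 26, 850–878 (1998).

[7] M. M. Rizk, On the asymptotic evaluation of the finite-sample risk of the nearest neighbor classifier, Appl. Math. Inf. Sci., 16(4), doi:10.18576/amis/160412 (2022).

[8] S. Viel, L. Truquet and I. Yamane, Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity, arXiv:2504.21633 (2025).

[9] M. Azadkia, L. Chen and F. Han, Bias correction for Chatterjee's graph-based correlation coefficient, arXiv:2508.09040 (2025).

[10] S. Viel, Nearest-neighbour matching on unbounded supports and covariate shift transfer, arXiv:2605.16027 (2026).

[11] S. R. Kulkarni and S. E. Posner, Rates of convergence of nearest neighbor estimation under arbitrary sampling, IEEE Trans. Inform. Theory, 41, 1028–1039 (1995).

[12] S. Shalev-Shwartz and S. Ben-David, Understanding Machine Learning, Cambridge University Press (2014).

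[13] M. Radovanović, A. Nanopoulos and M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res., 11, 2487–2531 (2010).

[14] F. M. de Oliveira Filho and F. Vallentin, Fourier analysis, linear programming, and densities of distance avoiding sets in $\mathbb R^n$, J. Eur. Math. Soc., 12, 1417–1428 (2010).

[15] K. Ball and V. H. Nguyen, Entropy jumps for isotropic log-concave random vectors and spectral gap, Studia Math., 213, 81–96 (2012).

[16] T. M. Cover and Z. Zhang, On the maximum entropy of the sum of two dependent random variables, IEEE Trans. Inform. Theory, 40, 1244–1246 (1994).

[17] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica, Paper No. 4 (2023).

[18] R. Zamir and K. Rose, Natural type selection in adaptive lossy compression, IEEE Trans. Inform. Theory, 47, 99–111 (2001).

[19] A. Dembo and I. Kontoyiannis, Source coding, large deviations, and approximate pattern matching, IEEE Trans. Inform. Theory, 48, 1590–1615 (2002).

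[20] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press (1944).

[21] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal., 22, 366–389 (1976).

[22] C. Villani, A short proof of the "concavity of entropy power", IEEE Trans. Inform. Theory, 46, 1695–1696 (2000).

[23] L. Devroye, L. Györfi and G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer (1996).

## Tables

**Table 1:** Required sample size $m^*(f,\delta)$ for 1-Lipschitz posteriors, with $0<\delta<1$ fixed and $d\to\infty$.

| Feature distribution | $m^*(f,\delta)$ | Proved in |
|---|---|---|
| Worst density with $E\lvert X-EX\rvert^2\le d$ (attained by a normal density) | $d^{d/2+o(d)}$ | Example 4.3(ii) |
| Worst log-concave density with identity covariance | $d^{d/3+o(d)}$ | Corollary 3.3.3(ii) |
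| I.i.d. Pareto ($\alpha>2$), exponential or uniform | $d^{d/3}e^{O(d)}$ | Corollary 3.3.3(i) |
| Standard normal | $d^{d/4}e^{O(d)}$ | Example 4.3(i) |
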